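\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Elementary derivation of the non-equilibrium dynamics of Poisson processes with dead-time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A detector or a nerve cell that falls silent after each event responds to a changing input with transients and distortions. Deger, Helias, Cardanobile, Atay and Rotter described these effects by a delay differential equation and solved it for step and cosine inputs. Here we give a simpler derivation, for locally bounded input rates and independent, identically distributed dead-times. It works directly with the conservation of probability. For dead-times of finite mean, the step response follows by subtracting a constant, and the continued fraction for cosine input follows from one inequality, which also bounds the truncation error. The solution theory of delay equations and the theory of minimal solutions of recurrences are not needed. We also obtain the criterion for a renewal process to be of this type without Laplace transforms, and we correct a sufficient condition stated for it.
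\end{abstract}

\maketitle

\section{Introduction}

Counters, synapses and neurons need time to recover from an event. A standard model lets each component of an ensemble fire at an input rate $\lambda(t)$ while it is active, and silences it for a dead-time after it has fired. A fixed dead-time gives the Poisson process with dead-time (PPD). Dead-times drawn independently from a distribution $\rho$ give the Poisson process with random dead-time (PPRD). The problem is to find the active fraction $A(t)$ and the output rate $\nu(t)$.

The balance of active and refractory components appears in the work of Wilson and Cowan \cite{WC} and has been derived from the renewal description of a population \cite{GK}. The response of a PPD that starts in the active state is classical \cite{Malmquist,Muller}. Paraskevov and Minkin \cite{PM} obtain it in discrete time from the balance equation and survey its history. Convergence to a periodic state has been established through periodic regeneration \cite{Thorisson} and, for related refractory neurons, through positive integral operators \cite{ARS}.

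Deger \emph{et al.}~\cite{Deger} developed the theory that concerns us here. They do not single out a theorem, so we take their main result to be the following four assertions and prove all of them. The input rate is assumed measurable and locally bounded, and $\rho$ is any probability distribution on $[0,\infty)$.
\begin{enumerate}
\item[(i)] The active fraction obeys the conservation law \eqref{law}, which determines it from its past, and, for almost all times, the delay equation \eqref{dde}.
\item[(ii)] If $\rho$ has finite mean, the response of an ensemble in equilibrium to a step to a positive input rate is \eqref{step}. For the PPD it is the expression \eqref{stepR} in terms of the auto-correlation function.
\item[(iii)] If $\rho$ has finite mean, a periodic input leads to a periodic steady state whose spectrum obeys \eqref{map}. For cosine input the spectrum is given by the convergent continued fraction \eqref{cf} and by \eqref{alpha}.
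\item[(iv)] A renewal process is a PPRD with constant input rate $\lambda>0$ if and only if its intervals have a density $\iota$ for which $e^{\lambda x}\iota(x)$ is non-decreasing.
\end{enumerate}
In \cite{Deger}, the closed form in (ii) is derived for the PPD, the steady state in (iii) is assumed, and (iv) is given in differential form.

The simplification lies mainly in (ii) and (iii). In \cite{Deger} the conservation law is differentiated, and the step response is recovered from the fundamental solution of the resulting delay equation \cite{BC}. We keep the law undifferentiated, and then all steps to a given rate lead to the same linear equation, up to a factor on its right-hand side. For cosine input, \cite{Deger} appeals to the theory of three-term recurrences \cite{Gautschi}. We use instead that the Fourier transform of a probability distribution has modulus at most one.

Section~\ref{sec:dyn} proves (i), treating fixed and random dead-times together. Sections~\ref{sec:step} and \ref{sec:per} prove (ii) and (iii). Section~\ref{sec:ren} connects the model to renewal theory and proves (iv).

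\section{Dynamics of the active fraction}\label{sec:dyn}

Each event $t_j$ of a component is followed by a dead-time $D_j$, drawn from $\rho$ independently of the history. The component is refractory on the intervals $[t_j,t_j+D_j)$ and active at all other times. Its hazard is $\lambda(t)$ when it is active and zero otherwise. Let $A(t)$ be the probability of being active at $t$. Averaging the hazard over histories gives the event rate
\begin{equation}
\nu(t)=\lambda(t)A(t).
\end{equation}
Put $\F(x)=\mathbb{P}[D_j>x]$ for $x\ge0$ and $\F(x)=0$ for $x<0$. The mean dead-time is $d=\int\F(x)\,dx$, and the PPD is the case $\rho=\delta_d$. We write $\star$ for convolution.

The refractory intervals of a component are disjoint. The probability that $t$ lies in one of them is therefore the expected number of them that contain $t$, namely $\mathbb{E}\sum_j\F(t-t_j)=(\F\star\nu)(t)$. Hence, for every $t$,
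\begin{equation}\label{law}
A(t)+(\F\star\nu)(t)=1 .
\end{equation}
This is the classical balance argument \cite{WC,Deger,PM}. An ensemble that is fully active at time $0$ is included by taking $\lambda(t)=0$ for $t<0$. For any other preparation at time $0$, the contribution of negative times to the convolution is replaced by the probability that the initial dead-time lasts beyond $t$.

Write $(\F\star\nu)(t)=\int\rho(dx)\int_{t-x}^{t}\nu(s)\,ds$ and subtract \eqref{law} at two times $t'<t$. This gives $A(t)-A(t')=\int_{t'}^{t}(\rho\star\nu-\nu)\,ds$. So $A$ is locally absolutely continuous, and
\begin{equation}\label{dde}
A'(t)=-\lambda(t)A(t)+\int\lambda(t-x)A(t-x)\,\rho(dx)
\end{equation}
almost everywhere, including every point at which the right-hand side is continuous. For the PPD the integral is $\lambda(t-d)A(t-d)$. Read backwards, the same subtraction shows that a solution of \eqref{dde} satisfies \eqref{law} if it does so initially.

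Finally, let $y$ be locally bounded and zero for $t<0$. Then
\begin{equation}\label{unique}
y+\F\star(\lambda y)=0\ \text{ for }t\ge0\quad\Longrightarrow\quad y=0 .
\end{equation}
Indeed, $\F\le1$ gives $|y(t)|\le\int_0^t\lambda|y|\,ds$, and Gronwall's inequality applies. Thus \eqref{law} determines $A$ from its past, and (i) is proved.

\section{Response to a step input}\label{sec:step}

Let $d<\infty$, and let the input jump from $\lambda_0\ge0$ to $\lambda_1>0$ at $t=0$. Before the jump the ensemble is in equilibrium, with constant $A=a_0$ and $\nu=\nu_0=\lambda_0a_0$. By \eqref{law}, $a_0=1-\nu_0d=(1+\lambda_0d)^{-1}$.

Consider the excess rate $u=(\nu-\nu_0)/\lambda_1$, which vanishes for $t<0$. For $t\ge0$ we have $A=u+\nu_0/\lambda_1$, so \eqref{law} reads
\begin{equation}\label{excess}
u+\lambda_1\,\F\star u=a_0-\nu_0/\lambda_1 .
\end{equation}
The old rate enters only through the constant on the right. For $\lambda_0=0$ this constant is $1$, and the solution is the active fraction $g(t)$ of an ensemble that starts fully active. By \eqref{unique}, the solution for any $\lambda_0$ is that constant times $g$. Therefore
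\begin{equation}\label{step}
A(t)=\frac{\nu_0}{\lambda_1}+\Bigl(a_0-\frac{\nu_0}{\lambda_1}\Bigr)g(t),\qquad t\ge0 .
\end{equation}

The function $g$ can be read off from the model. Suppose the first $k$ dead-times add up to $x\le t$. The component is active at $t$ after exactly $k$ events if and only if its exponential waiting times, laid end to end, produce exactly $k$ Poisson points in a time $t-x$. Summing over $k$,
\begin{equation}\label{g}
g(t)=\sum_{k\ge0}\int_{[0,t]}\frac{[\lambda_1(t-x)]^k}{k!}\,e^{-\lambda_1(t-x)}\,\rho^{\star k}(dx),
\end{equation}
where $\rho^{\star0}=\delta_0$. For the PPD the integral simply sets $x=kd$.

For the PPD, let $R(s)$ be the auto-correlation function at input $\lambda_1$, that is, the rate of further events a time $s$ after an event. An event at $-d$ makes the component active at $0$, so $R(t+d)=\lambda_1g(t)$. For $\lambda_0>0$, Eq.~\eqref{step} becomes
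\begin{equation}\label{stepR}
A(t)=\frac{a_0\lambda_0}{\lambda_1}\Bigl[1+(\lambda_0^{-1}-\lambda_1^{-1})R(t+d)\Bigr].
\end{equation}
This is Eq.~(15) of \cite{Deger}, and (ii) is proved.

For an upward step the formula has a direct meaning. An active fraction $\nu_0/\lambda_1$ suffices to sustain the old output at the new input. The surplus $a_0-\nu_0/\lambda_1$ behaves as a freshly started ensemble and carries the whole transient.

\section{Response to periodic input}\label{sec:per}

Let $d<\infty$, and let $\lambda$ have period $T=2\pi/\omega$ for $t\ge0$. We first justify the steady state by observing the component once per period, a device familiar from periodic queues \cite{HL}. We use the discrete renewal theorem \cite{Feller}: if a recurrent event first occurs at an almost surely finite step, and its recurrence times are almost surely finite with greatest common divisor $1$ and mean $m\le\infty$, then its probability at step $n$ tends to $1/m$.

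Fix $t\ge0$. Being active at $t+nT$ is a recurrent event, because the future of an active component depends only on the phase of the input. An active component stays active for a whole period with probability $p=\exp(-\int_0^T\lambda\,ds)>0$, so the recurrence time $1$ is possible. After each dead-time the component has probability at least $p$ of staying active until the next observation, so all the waiting times are almost surely finite. Thus $A(t+nT)$ converges to a periodic function of $t$ that does not depend on the initial state.

This limit satisfies \eqref{law} with the periodically extended input. Indeed, the contribution of negative times decreases to zero, and the remaining integrand is dominated by a multiple of the integrable function $\F$. From now on $A$ denotes the limit. By \eqref{law} it is not identically zero, so $A'\ge-\lambda A$ and periodicity make it positive everywhere.

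Let $\Lambda_k$, $\alpha_k$ and $\beta_k$ be the coefficients of $e^{ik\omega t}$ in $\lambda$, $A$ and $\nu$. Put $q_k=\int_0^\infty e^{-ik\omega x}\F(x)\,dx$, so that $q_0=d$. Taking Fourier coefficients of \eqref{law} and of $\nu=\lambda A$ gives
\begin{equation}\label{fourier}
\alpha_k+q_k\beta_k=\delta_{k,0},\qquad \beta_k=\sum_l\Lambda_{k-l}\alpha_l .
\end{equation}
The sum converges absolutely, since both sequences are square summable. Eliminating $\alpha$ yields the input-output relation
\begin{equation}\label{map}
\beta_k=\Lambda_k-\sum_l\Lambda_{k-l}\,q_l\,\beta_l .
\end{equation}
Its inverse in the time domain is $\lambda=\nu/(1-\F\star\nu)$.

Now let $\lambda(t)=\lambda_0+\epsilon\cos\omega t$ with $0<\epsilon\le\lambda_0$, and put $\eta=\epsilon/\omega$. For $k\ge1$, Eq.~\eqref{fourier} says that $\alpha_k=0$ if $q_k=0$, and otherwise that
\begin{equation}\label{rec}
\alpha_{k+1}+x_k\alpha_k+\alpha_{k-1}=0,\qquad x_k=\frac{2}{\epsilon}\bigl(\lambda_0+q_k^{-1}\bigr).
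\end{equation}
We have $q_k=(1-\phi_k)/(ik\omega)$ with $\phi_k=\int e^{-ik\omega x}\rho(dx)$. The inequality $|\phi_k|\le1$ is equivalent to $\re\,(1-\phi_k)^{-1}\ge1/2$, and hence
\begin{equation}\label{key}
\im x_k\ge k/\eta .
\end{equation}
This is the only estimate required.

Define $M_k(z)=-1/(x_k+z)$, or $M_k=0$ if $q_k=0$. By \eqref{key}, $M_k$ maps the half-plane $\im z\ge0$ into itself, and $|M_k|\le\eta/k$ there. Invariant half-planes are a classical tool for continued fractions \cite{Wall}. The fraction truncated at depth $N$,
\begin{equation}\label{cf}
r^{(N)}_N=0,\qquad r^{(N)}_{k-1}=M_k\bigl(r^{(N)}_k\bigr),\quad 1\le k\le N,
\end{equation}
therefore never meets a zero denominator. For $n<N$ it obeys
\[
\bigl|r^{(N)}_n\cdots r^{(N)}_{N-1}\bigr|\le P_{n,N}:=\eta^{N-n}\,n!/N!,
\]
and $P_{n,N}\to0$ as $N\to\infty$. Iterating the identity $M_k(z)-M_k(w)=M_k(z)M_k(w)(z-w)$ gives, for $N'>N$,
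\begin{equation}\label{error}
\bigl|r^{(N')}_n-r^{(N)}_n\bigr|\le P_{n,N}^2\,\frac{\eta}{N+1}.
\end{equation}
So $r_n^{(N)}$ converges to a limit $r_n$, and \eqref{error} bounds the truncation error.

To identify the limit, multiply \eqref{rec} by $r^{(N)}_{k-1}$ and use $r^{(N)}_{k-1}(x_k+r^{(N)}_k)=-1$. The result is
\[
\alpha_k-r^{(N)}_{k-1}\alpha_{k-1}=r^{(N)}_{k-1}\bigl(\alpha_{k+1}-r^{(N)}_k\alpha_k\bigr).
\]
This also holds if $q_k=0$, when both sides vanish. Iterating from $k=n+1$ to $N$ and using $|\alpha_{N+1}|\le1$, we find $|\alpha_{n+1}-r_n^{(N)}\alpha_n|\le P_{n,N}$. Let $N\to\infty$, and then use \eqref{fourier} at $k=0$ with $\alpha_{-k}=\overline{\alpha_k}$. We obtain
\begin{equation}\label{alpha}
\alpha_{n+1}=r_n\alpha_n,\qquad \alpha_0=\frac{1}{1+d(\lambda_0+\epsilon\re r_0)} .
\end{equation}
The output spectrum is $\beta_k=\lambda_0\alpha_k+\frac{\epsilon}{2}(\alpha_{k-1}+\alpha_{k+1})$. This is the solution of \cite{Deger}, and (iii) is proved.

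The argument includes the frequencies at which some $q_k$ vanishes, where the fraction terminates. Consider the PPD with $d>0$ and put $f=\omega/2\pi$. Then $q_k=0$ exactly when $kfd$ is an integer. Since $r_0=M_1(r_1)$ vanishes only for $q_1=0$, the active fraction is constant, and transmission free of distortion, if and only if $fd$ is an integer.

At $fd=1/2$ we have $q_2=0$ and $q_1=2/(i\omega)$. Hence $r_0=-\epsilon/(2\lambda_0+i\omega)$ and $\alpha_k=0$ for $k\ge2$. The only overtone of the output is $\beta_2=\epsilon\alpha_1/2$, while $\beta_1=-i\omega\alpha_1/2$. Thus
\begin{equation}
|\beta_2/\beta_1|=\epsilon d/\pi .
\end{equation}
At this frequency the second harmonic dominates precisely when $\epsilon d>\pi$. This accounts for the frequency doubling in Fig.~3C of \cite{Deger}, where $\epsilon d=3.6$.

\section{Random dead-time and renewal processes}\label{sec:ren}

For completeness we first record two auxiliary formulas of \cite{Deger}, with essentially the original arguments. Given an event at $t-\tau$, the probability of no further event up to $t$ is
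\[
S(t,\tau)=\int\exp\Bigl(-\int_{\min(t-\tau+x,\,t)}^{t}\lambda(s)\,ds\Bigr)\rho(dx).
\]
Of this probability, the part $\F(\tau)$ belongs to components that are still refractory. The hazard at age $\tau$ is therefore $\lambda(t)[1-\F(\tau)/S(t,\tau)]$.

Next, let $\kappa_k(x)=\gamma^{k+1}x^ke^{-\gamma x}/k!$ for $x\ge0$, and let $\rho$ have density $\kappa_n$. Put $b_k=\kappa_k\star\nu$ for $0\le k\le n$ and $b_{-1}=\lambda A$. Differentiating the kernels turns \eqref{dde} into the finite system $b_k'=\gamma(b_{k-1}-b_k)$, $A'=b_n-\lambda A$. Its step response is already given by \eqref{step} and \eqref{g}.

We now ask which renewal processes are PPRDs. At constant input $\lambda>0$ the intervals of a PPRD are independent, and each is a dead-time plus an independent exponential time. Their density $\iota$ is thus given by
\begin{equation}\label{rep}
e^{\lambda x}\iota(x)=\lambda\int_{[0,x]}e^{\lambda y}\rho(dy),
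\end{equation}
and the right-hand side is non-decreasing.

Conversely, let $\iota$ be a probability density on $[0,\infty)$ for which $e^{\lambda x}\iota(x)$ is non-decreasing, and take it right-continuous. This function is the distribution function of a positive measure, so \eqref{rep} defines a unique positive measure $\rho$. Equation~\eqref{rep} says that $\iota$ is the convolution of $\rho$ with a probability density, so $\rho$ has total mass $1$. This proves (iv). Under the substitution $x\mapsto e^{-x}$ the criterion is a case of the generalized Khinchine representation of unimodal distributions \cite{OS}.

If $\iota$ is differentiable on $(0,\infty)$, the criterion is $\iota'+\lambda\iota\ge0$, and
\begin{equation}
\rho(dx)=\lambda^{-1}\iota(0+)\,\delta_0(dx)+\bigl(\iota+\lambda^{-1}\iota'\bigr)dx .
\end{equation}
The boundary term in Eq.~(28) of \cite{Deger} has to be read as this atom at zero. In terms of the hazard $h$ of the renewal process, the criterion is $h'-h^2+\lambda h\ge0$ wherever the survivor function is positive. For $h>0$ it becomes
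\begin{equation}\label{haz}
h-h'/h\le\lambda .
\end{equation}
These are Eqs.~(29) and (30) of \cite{Deger}.

It is stated there that a suitable $\lambda$ exists whenever $h$ is positive and bounded and $h'$ is bounded below. This needs a further hypothesis, for example $\inf h>0$, under which it follows at once from \eqref{haz}. Without one it is false. The hazard $h(x)=\sin^2x+e^{-x}$ is positive and bounded, with bounded derivative. At $x=n\pi-e^{-n\pi/2}$ we have $h\sim2e^{-n\pi}$ and $h'\sim-2e^{-n\pi/2}$, so $-h'/h\to\infty$.

The two examples of \cite{Deger} are unaffected. A gamma density $\iota\propto x^re^{-\gamma x}$ with $r\ge0$ meets the criterion exactly when $\lambda\ge\gamma$. For a log-normal density with parameters $\mu,\sigma$ and time scale $\Delta$,
\[
-\frac{\iota'(x)}{\iota(x)}=\frac1x\Bigl(1+\frac{\log(x/\Delta)-\mu}{\sigma^2}\Bigr).
\]
The maximum lies at $\log(x/\Delta)=\mu+1-\sigma^2$, so the criterion is $\lambda\ge\Delta^{-1}\sigma^{-2}e^{\sigma^2-\mu-1}$.

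\section{Discussion}

We have derived the dynamics of an ensemble with dead-time, and its responses to step and periodic inputs, from the conservation law \eqref{law}. The law itself and its Fourier transform are obtained for random dead-time essentially as in \cite{Deger}. Starting from this general case makes a separate treatment of the PPD through the age density unnecessary.

For the step response, the derivation in \cite{Deger} quotes an integral representation for solutions of delay equations. It then relates the delay equation to a renewal equation, identifies the fundamental solution with the auto-correlation function, and evaluates an integral over the initial trajectory. The single subtraction \eqref{excess}, together with Gronwall's inequality, replaces these steps. It applies to every dead-time distribution of finite mean, so the matrix exponential used there for gamma distributions is not needed either.

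For cosine input, the inequality \eqref{key} shows that the continued fraction is well defined, that it converges, and that it gives the physical solution. No theorem on minimal solutions is invoked. The discrete renewal theorem serves only to establish the steady state, which \cite{Deger} takes for granted. If that assumption is granted, the rest of Section~\ref{sec:per} uses only Fourier coefficients and algebra.

We have not addressed observations that \cite{Deger} draws from numerical curves, such as the positions of the maxima of the mean output rate. The bound \eqref{error} allows the continued fraction behind those curves to be evaluated to a prescribed accuracy.

\begin{thebibliography}{99}
\bibitem{WC} H.~R. Wilson and J.~D. Cowan, Biophys. J. \textbf{12}, 1 (1972).
\bibitem{GK} W. Gerstner and W. Kistler, \emph{Spiking Neuron Models} (Cambridge University Press, 2002).
\bibitem{Malmquist} S. Malmquist, Ann. Math. Stat. \textbf{18}, 255 (1947).
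\bibitem{Muller} J.~W. M\"uller, Nucl. Instrum. Methods \textbf{112}, 47 (1973).
\bibitem{PM} A.~V. Paraskevov and A.~S. Minkin, \emph{Damped oscillations of the probability of random events followed by absolute refractory period: exact analytical results}, arXiv:1905.10172.
\bibitem{Thorisson} H. Thorisson, \emph{Periodic regeneration}, Stochastic Process. Appl. \textbf{20}, 85 (1985).
\bibitem{ARS} D. Aalto, H.~M. Reimann, and E. Saksman, \emph{Neuronal calculus for the auditory pathway}, arXiv:1502.00399.
\bibitem{Deger} M. Deger, M. Helias, S. Cardanobile, F.~M. Atay, and S. Rotter, Phys. Rev. E \textbf{82}, 021129 (2010). Equation and figure numbers refer to arXiv:1002.3798.
\bibitem{BC} R. Bellman and K.~L. Cooke, \emph{Differential-Difference Equations} (Academic Press, 1963).
\bibitem{Gautschi} W. Gautschi, SIAM Rev. \textbf{9}, 24 (1967).
\bibitem{HL} J.~M. Harrison and A.~J. Lemoine, J. Appl. Probab. \textbf{14}, 566 (1977).
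\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. (Wiley, 1968), Chap.~XIII.
\bibitem{Wall} H.~S. Wall, \emph{Analytic Theory of Continued Fractions} (Van Nostrand, 1948).
\bibitem{OS} R.~A. Olshen and L.~J. Savage, J. Appl. Probab. \textbf{7}, 21 (1970).
\end{thebibliography}

\end{document}
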